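# An elementary proof of the limit theorem for the marginal expected shortfall estimator

Claude

*Autonomous unpublished manuscript*

**Summary.** Cai, Einmahl, de Haan and Zhou established the asymptotic normality of an extreme value estimator of the marginal expected shortfall. Their setting is a bivariate random sample with extreme value index in $(0,\frac12)$, second-order tail conditions, and growth conditions on two intermediate sequences $k$ and $k_1$. We give a short proof under the same assumptions. It uses no empirical process theory: Chebyshev's inequality and monotonicity reduce the estimator to sums of independent variables, and Lyapunov's theorem applies to these. The proof also yields a correction. When the two sources of estimation error have the same order, their limiting covariance depends on the limit of $k_1/k$, and the published formula is the one for $k_1/k\to1$. An example shows that this correction is necessary. In all other regimes we obtain the published conclusion unchanged.

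*Keywords*: Asymptotic linearity; Hill estimator; Marginal expected shortfall; Random threshold

## 1. Introduction

The marginal expected shortfall (MES) at level $p$ is the mean of a loss $X$, given that a second loss $Y$ exceeds its $(1-p)$th quantile. For very small $p$, Cai *et al.* (2015) estimate it in two steps. They average the $X$-values that accompany the $k$ largest $Y$-values, and then extrapolate by means of the Hill (1975) estimator based on the $k_1$ largest $X$-values. Their main theorem states that the relative error is asymptotically normal.

Their proof starts from a weighted Gaussian approximation of the bivariate tail empirical process, obtained along the lines of Einmahl *et al.* (2006). It also needs a Skorohod construction, weighted bounds and continuity for the paths of the limit process, an exponential inequality for multivariate empirical processes, and an analysis of integrals under a regularly varying change of variable.

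The aim of this paper is to prove the theorem without these tools. Three observations make this possible.

- The second-order condition allows $X$ to be replaced, observation by observation, by an exact Pareto variable. This disposes of the change of variable.
- The random thresholds move only by a relative amount of order $1/\sqrt{k}$ or $1/\sqrt{k_1}$, and the sums of interest are monotone in the threshold. A mean and a variance are then enough to control the effect of the thresholds.
- What remains is a pair of sums of independent variables, so a central limit theorem in $\mathbb R^2$ completes the proof.

We use no lemma of Cai *et al.* (2015), and we do not assume the asymptotic normality of the Hill estimator.

Later work on the extreme MES has mainly changed the model or the estimator. Cai and Musta (2020) treated asymptotic independence, by means of a functional central limit theorem and the same change of variable. Davison *et al.* (2023) allowed $\beta$-mixing data, in the regime where the error in the extreme value index dominates. Padoan *et al.* (2023) studied another estimator under multivariate regular variation. We know of no proof other than the original that addresses all regimes of the theorem.

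The closest work in method is Stupfler (2019). He expressed average excesses over a random threshold, including the Hill estimator, through sums with a deterministic threshold, so that joint limits follow from Lyapunov's theorem. We adopt that plan; see also Hsing (1991) for the Hill estimator and Daouia *et al.* (2026) for heterogeneous data. An average excess involves a variable above its own threshold, whereas in the MES one variable is averaged and another is thresholded. Our lemma 1 covers both situations. Its proof combines two classical devices: the use of monotonicity on a local scale, as in Ghosh (1971), and the finite grid from Pólya's theorem on uniform convergence.

Section 2 states the results. Section 3 shows by an example that the published covariance must be corrected in one regime. All proofs are in Appendix A.

## 2. Main results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, whose marginal distribution functions $F_1$ and $F_2$ are continuous. Write $U_j=\{1/(1-F_j)\}^{\leftarrow}$ for the tail quantile functions. The variables
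$$\xi=1-F_1(X),\qquad \eta=1-F_2(Y)$$
are standard uniform. The MES is $\theta_p=E\{X\mid Y>U_2(1/p)\}$, and $\theta_p^+$ denotes the same quantity for $X^+=\max(X,0)$.

The assumptions are those of Cai *et al.* (2015), whose $\gamma_1,\rho_1,A_1$ we write as $\gamma,\rho,A$. Throughout, we suppose that the limit
$$R(x,y)=\lim_{t\to\infty}tP(\xi\le x/t,\ \eta\le y/t)\tag{1}$$
exists on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ and that, for some $\gamma\in(0,\frac12)$,
$$\lim_{t\to\infty}U_1(tx)/U_1(t)=x^\gamma,\qquad x>0.\tag{2}$$

Let $k$ and $k_1$ be integer sequences tending to infinity such that $q:=k/n\to0$ and $q_1:=k_1/n\to0$. Let $p=p(n)$ and $d_n=q/p$. With $X_{1,n}\le\dots\le X_{n,n}$ the order statistics, and similar notation for other variables, the estimators are
$$\hat\gamma=\frac1{k_1}\sum_{i=1}^{k_1}\log\frac{X_{n-i+1,n}}{X_{n-k_1,n}},\qquad
\hat\theta_{k/n}=\frac1k\sum_{i=1}^nX_i^+I(Y_i>Y_{n-k,n}),\qquad
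\hat\theta_p=d_n^{\hat\gamma}\,\hat\theta_{k/n}.\tag{3}$$

The second-order and growth conditions are as follows.

(a) For some $\beta>\gamma$ and $\tau<0$, as $t\to\infty$,
$$\sup_{x>0,\ 1/2\le y\le2}\frac{|tP(\xi<x/t,\ \eta<y/t)-R(x,y)|}{x^\beta\wedge1}=O(t^\tau).$$

(b) For some $\rho<0$ and some function $A$ of eventually constant sign with $A(tx)/A(t)\to x^\rho$ for all $x>0$, as $t\to\infty$,
$$\sup_{x>1}\left|x^{-\gamma}\frac{U_1(tx)}{U_1(t)}-1\right|=O\{|A(t)|\}.$$

(c) $\sqrt{k_1}\,A(n/k_1)\to0$.

(d) $k=O(n^\alpha)$ for some $\alpha<\min\{-2\tau/(1-2\tau),\ 2\gamma\rho/(2\gamma\rho+\rho-1)\}$.

Put $\delta=\min\{-\tau,\ \gamma\rho/(\rho-1)\}$. The bound on $\alpha$ in condition (d) equals $2\delta/(2\delta+1)$. Hence, under that condition,
$$0<\delta\le\min(-\tau,\gamma),\qquad \delta<-\rho,\qquad \sqrt k\,q^\delta\to0.\tag{4}$$

### 2.1. X positive

The first result is a power law for the MES, with a rate. We state it for $\theta^+_t$, so that it also serves in Section 2.2.

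**Proposition 1.** Suppose that conditions (a) and (b) hold, where $X$ may take either sign. Then $C=\lim_{t\to\infty}t^{-\gamma}U_1(t)$ exists in $(0,\infty)$. The function $R(\cdot,1)$ is the continuous distribution function of a positive random variable $S$, and $\mu:=E(S^{-\gamma})\in(0,\infty)$. Moreover,
$$\theta_t^+=C\mu\,t^{-\gamma}\{1+O(t^\delta)\},\qquad t\downarrow0.$$

To describe the limit law, define for $s>0$
$$f(s)=s^{-\gamma}/\mu-1+\gamma,\qquad g(s)=-\gamma(1+\log s)I(s<1).$$
For $\lambda\in[0,\infty]$, let $(\Theta,\Gamma_\lambda)$ be a centred normal vector with $\operatorname{var}(\Theta)=E\{f(S)^2\}$, $\operatorname{var}(\Gamma_\lambda)=\gamma^2$ and covariance
$$c(\lambda)=\lambda^{-1/2}E\{f(S)g(S/\lambda)\}\quad(0<\lambda<\infty),\qquad c(0)=c(\infty)=0.$$

**Theorem 1.** Let $X>0$ and $\gamma\in(0,\frac12)$, and suppose that conditions (a)–(d) hold. Suppose also that
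$$d_n\ge1,\qquad \frac{\log d_n}{\sqrt{k_1}}\to0,\qquad \frac{\sqrt k\,\log d_n}{\sqrt{k_1}}\to r\in[0,\infty].$$
Put $v_n=\min\{\sqrt k,\ \sqrt{k_1}/\log d_n\}$. Then, along every subsequence on which $k_1/k\to\lambda\in[0,\infty]$,
$$v_n\left(\frac{\hat\theta_p}{\theta_p}-1\right)\xrightarrow{\rm d}\begin{cases}\Theta+r\Gamma_\lambda,&r\le1,\\ \Theta/r+\Gamma_\lambda,&r>1.\end{cases}\tag{5}$$
If $r=0$ or $r=\infty$, the limit law does not depend on $\lambda$, and the whole sequence converges whether or not $k_1/k$ does.

In terms of $R$, with $b=\{\int_0^\infty R(s,1)\,{\rm d}s^{-\gamma}\}^{-1}=-1/\mu$ and for $0<\lambda<\infty$,
$$\operatorname{var}(\Theta)=\gamma^2-1-b^2\int_0^\infty R(s,1)\,{\rm d}s^{-2\gamma},\tag{6}$$
$$\sqrt\lambda\,c(\lambda)=\gamma(1-\gamma+b\lambda^{-\gamma})R(\lambda,1)-\gamma\int_0^\lambda\Big[1-\gamma+bs^{-\gamma}\Big\{1-\gamma-\gamma\log\frac s\lambda\Big\}\Big]R(s,1)\frac{{\rm d}s}s.\tag{7}$$

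*Remark 1.* Theorem 1 of Cai *et al.* (2015) has the same hypotheses. It asserts result (5) for a centred normal pair with variances (6) and $\gamma^2$, and with covariance given by formula (7) at $\lambda=1$. Its conclusion therefore agrees with ours if $r=0$, if $r=\infty$ or if $k_1/k\to1$.

For $0<r<\infty$, our theorem shows that the published conclusion is true if and only if $c(\lambda)=c(1)$ at every limit point $\lambda$ of $k_1/k$. Thus we prove the published statement in every case in which it holds, and we find all subsequential limits in the remaining cases. The discrepancy arises at their equation (29), where the Gaussian process attached to the sample fraction $k/n$ is also used for the fraction $k_1/n$.

*Remark 2.* The proof uses condition (a) only at $y=1$. It uses condition (d) only through the existence of some $\delta$ satisfying expression (4). The bound on $\alpha$ may therefore be raised to $2\delta^*/(2\delta^*+1)$, where $\delta^*=\min(-\tau,-\rho,\gamma)$.

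### 2.2. X real

For losses of either sign, Cai *et al.* (2015) add two conditions, in which $X^-=X-X^+$.

(e) $E|X^-|^{1/\gamma}<\infty$.

(f) $k=o(p^{2\tau(1-\gamma)})$.

**Theorem 2.** Theorem 1 remains true if the assumption $X>0$ is replaced by conditions (e) and (f).

## 3. Example

If $0<r<\infty$ and $d_n\to\infty$, then necessarily $k_1/k\to\infty$. The two terms in limit (5) are then independent. The following example shows that this can change the variance.

Let $X=Y=\xi^{-1/4}$, so that $\gamma=\frac14$ and $R(x,y)=x\wedge y$. The left-hand sides in conditions (a) and (b) vanish for $t\ge2$. We may thus take $\beta=1$, $\tau=\rho=-1$ and $A(t)=1/t$, and condition (d) becomes $\alpha<\frac15$. Choose
$$p=1/n,\qquad k=\lfloor n^{1/6}\rfloor,\qquad k_1=\lfloor k(\log k)^2\rfloor.$$
Then $d_n=k$, and all hypotheses of theorem 1 hold, with $r=1$ and $\lambda=\infty$.

Here $S$ is standard uniform, $\mu=\frac43$ and $f(s)=\frac34(s^{-1/4}-1)$. Hence
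$$\operatorname{var}(\Theta)=\tfrac9{16}\left(2-\tfrac83+1\right)=\tfrac3{16},\qquad c(1)=\tfrac3{16}\left(\tfrac{16}9-\tfrac43\right)=\tfrac1{12}.$$
The limiting variance is $\frac3{16}+\frac1{16}=\frac14$, whereas the published formula gives $\frac14+\frac2{12}=\frac5{12}$.

## Appendix A: Proofs

We allow $X$ to take either sign throughout. The logarithms in what follows are then defined with probability tending to 1. The letter $K$ denotes a finite constant that may change from line to line. Up to null sets,
$$X=U_1(1/\xi),\qquad\{Y>U_2(1/t)\}=\{\eta<t\},\qquad\{Y_i>Y_{n-k,n}\}=\{\eta_i<\eta_{k+1,n}\}.$$

Among events of probability $u$, the integral of a non-increasing function of $\xi$ is largest over $\{\xi<u\}$. Hence, for every event $B$,
$$E\{\xi^{-a}I(B)\}\le\frac{P(B)^{1-a}}{1-a},\qquad0\le a<1.\tag{8}$$

We use Lyapunov's theorem in the following form, which is a special case of proposition 2.27 of van der Vaart (1998). For each $n$, let $Z_{n,1},\dots,Z_{n,n}$ be independent, identically distributed, centred random vectors. If $n\operatorname{cov}(Z_{n,1})\to\Sigma$ and $nE\|Z_{n,1}\|^m\to0$ for some $m>2$, then $\sum_iZ_{n,i}\to^{\rm d}N(0,\Sigma)$.

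### A.1. Proof of proposition 1

We begin with the standard fact that $\rho<0$ forces an asymptotically Pareto tail. Put $L(t)=t^{-\gamma}U_1(t)$. Condition (b) says that $\sup_{s\ge t}|L(s)/L(t)-1|=O\{|A(t)|\}$. Since $A(2t)/A(t)\to2^\rho<2^{-\delta}$, we have $A(2^j)=O(2^{-j\delta})$. Thus $\log L$ satisfies Cauchy's criterion, $L(t)\to C\in(0,\infty)$, and
$$\omega(t):=\sup_{s\ge t}|\log\{L(s)/C\}|=O\{|A(t)|\}.\tag{9}$$
As $\omega$ is non-increasing, the bound at the points $2^j$ gives $\omega(t)=O(t^{-\delta})$.

Dividing $X$ by $C$ changes neither the conditions, nor $\hat\gamma$, nor $\hat\theta_p/\theta_p$. *We therefore take $C=1$ in the rest of the appendix.* Then, almost surely,
$$|X^+-\xi^{-\gamma}|\le K\xi^{\delta-\gamma}.\tag{10}$$
For small $\xi$ this follows from $\omega(t)=O(t^{-\delta})$. For $\xi$ bounded away from 0, the left-hand side is bounded and $\xi^{\delta-\gamma}\ge1$. By inequality (8),
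$$E\{|X^+-\xi^{-\gamma}|\,I(\eta<t)\}\le Kt^{1-\gamma+\delta}.\tag{11}$$

Next let $G_t(s)=P(\xi/t<s\mid\eta<t)$. Condition (a) at $y=1$ says that, for small $t$,
$$|G_t(s)-R(s,1)|\le Kt^{-\tau}(s^\beta\wedge1),\qquad s>0.\tag{12}$$
So $R(\cdot,1)$ is a uniform limit of continuous distribution functions on $(0,\infty)$, and is itself one. Since $R(s,1)\le s$, the mean $\mu=\gamma\int_0^\infty R(s,1)s^{-\gamma-1}{\rm d}s$ is finite. Since $\beta>\gamma$, we can integrate inequality (12) to obtain
$$E\{(\xi/t)^{-\gamma}\mid\eta<t\}=\gamma\int_0^\infty G_t(s)s^{-\gamma-1}\,{\rm d}s=\mu+O(t^\delta).\tag{13}$$
Expressions (11) and (13) give $t^\gamma\theta_t^+=\mu+O(t^\delta)$. □

The next lemma replaces a random threshold by a deterministic one. We shall apply it to both $\hat\theta_{k/n}$ and $\hat\gamma$.

**Lemma 1.** Let $k\to\infty$ and $q=k/n\to0$, and write $q(h)=q(1+h/\sqrt k)$. For each $n$, let $(V_i,\psi_i)$, $i=1,\dots,n$, be independent copies of $(V,\psi)$. Here $V$ is standard uniform, and $\psi$ is a non-decreasing random function on $(0,1)$ that may depend on $n$. Suppose that there is an $a\ge0$ such that, for each fixed $h\in\mathbb R$, the increment $\Delta_h=\psi\{q(h)\}-\psi(q)$ satisfies
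$$\sqrt k\,E(\Delta_h)/q\to ah,\qquad E(\Delta_h^2)/q\to0.\tag{14}$$
Then
$$\sum_{i=1}^n\psi_i(V_{k+1,n})=ak+\sum_{i=1}^n\{\psi_i(q)-aI(V_i<q)\}+o_P(\sqrt k).$$

### A.2. Proof of lemma 1

Put $D_n(h)=k^{-1/2}\sum_i[\psi_i\{q(h)\}-\psi_i(q)]$. By assumption (14), its mean tends to $ah$ and its variance tends to 0. So $D_n(h)\to ah$ in probability for each $h$.

Take a finite grid in $[-M,M]$ that contains both end points and has spacings at most $\varepsilon$. Since $D_n$ is non-decreasing,
$$\sup_{|h|\le M}|D_n(h)-ah|\le\max_{h\text{ in the grid}}|D_n(h)-ah|+a\varepsilon.$$
Hence the supremum tends to 0 in probability, for every $M$.

Define $H_n$ by $V_{k+1,n}=q(H_n)$. The beta variable $V_{k+1,n}$ has mean within $1/n$ of $q$ and variance at most $(k+1)/n^2$. Thus $E(H_n^2)\le3$, and therefore $D_n(H_n)=aH_n+o_P(1)$. That is,
$$\sum_i\psi_i(V_{k+1,n})-\sum_i\psi_i(q)=a\sqrt k\,H_n+o_P(\sqrt k).$$
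The function $\psi(t)=I(V<t)$ satisfies assumption (14) with $a=1$. For this function the last display reads
$$k-\sum_iI(V_i<q)=\sqrt k\,H_n+o_P(\sqrt k).$$
Eliminating $H_n$ between the two displays proves the lemma. □

We can now linearize both estimators. Put $f_{n,i}=f(\xi_i/q)I(\eta_i<q)$ and $g_{n,i}=g(\xi_i/q_1)$, and let
$$\Theta_n=\frac1{\sqrt k}\sum_{i=1}^n\{f_{n,i}-E(f_{n,i})\},\qquad\Gamma_n=\frac1{\sqrt{k_1}}\sum_{i=1}^ng_{n,i}.$$

**Proposition 2.** Under conditions (a)–(d), with $\gamma\in(0,\frac12)$ and $C=1$,
$$\sqrt k\,(q^\gamma\hat\theta_{k/n}/\mu-1)=\Theta_n+o_P(1),\qquad\sqrt{k_1}\,(\hat\gamma-\gamma)=\Gamma_n+o_P(1).$$

### A.3. Proof of proposition 2

For the first statement, take $V=\eta$ and $\psi(t)=q^\gamma X^+I(\eta<t)/\mu$. By proposition 1 and expression (4),
$$E[\psi\{q(h)\}]/q=(1+h/\sqrt k)^{1-\gamma}+o(1/\sqrt k).$$
Inequality (10) gives $X^+\le K\xi^{-\gamma}$. Hence, by inequality (8) and because $\gamma<\frac12$,
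$$E(\Delta_h^2)\le Kq^{2\gamma}|q(h)-q|^{1-2\gamma}=o(q).$$
So lemma 1 applies with $a=1-\gamma$, and it yields
$$kq^\gamma\hat\theta_{k/n}/\mu=(1-\gamma)k+\sum_i(q^\gamma X_i^+/\mu-1+\gamma)I(\eta_i<q)+o_P(\sqrt k).$$
Replace each $X_i^+$ by $\xi_i^{-\gamma}$. By inequality (11), the resulting error has mean absolute value $O(kq^\delta)=o(\sqrt k)$. The sum becomes $\sum_if_{n,i}$, whose mean is $\gamma k+o(\sqrt k)$ by equation (13). This proves the first statement.

For the second, let $T=\xi_{k_1+1,n}$ and $\log^+=\max(\log,0)$. Since $X_{n-i+1,n}=U_1(1/\xi_{i,n})$,
$$\Big|\hat\gamma-\frac\gamma{k_1}\sum_{i=1}^n\log^+(T/\xi_i)\Big|\le2\omega(1/T).$$
With probability tending to 1 we have $T\le2q_1$. The right-hand side is then $O\{|A(n/k_1)|\}=o(1/\sqrt{k_1})$, by equation (9) and conditions (b) and (c).

Now take $V=\xi$ and $\psi(t)=\log^+(t/\xi)$, with $k_1$ in place of $k$. We have $E\{\psi(t)\}=t$ and, for large $n$,
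$$|\Delta_h|\le|\log(1+h/\sqrt{k_1})|\,I(\xi<2q_1).$$
So lemma 1 applies with $a=1$. Since $\gamma\{\log^+(1/s)-I(s<1)\}=g(s)$, it yields
$$\gamma\sum_i\log^+(T/\xi_i)=\gamma k_1+\sum_ig_{n,i}+o_P(\sqrt{k_1}).$$
This proves the second statement. □

### A.4. Proof of theorem 1

We work along a subsequence on which $\lambda_n:=k_1/k\to\lambda$, and first show that
$$(\Theta_n,\Gamma_n)\xrightarrow{\rm d}(\Theta,\Gamma_\lambda).\tag{15}$$
Fix $m\in(2,1/\gamma)$. By inequality (8), and because $\int_0^1|g|^m<\infty$,
$$E|f_{n,1}|^m\le Kq,\qquad E|g_{n,1}|^m\le Kq_1.\tag{16}$$
The quantity in Lyapunov's condition is therefore $O(k^{1-m/2}+k_1^{1-m/2})$, which tends to 0. It remains to find the limit of the covariance matrix.

From $\int_0^1g=0$ and $\int_0^1g^2=\gamma^2$ we get $E(g_{n,1})=0$ and $\operatorname{var}(\Gamma_n)=\gamma^2$. If $S_n$ has distribution function $G_q$, then
$$\operatorname{var}(\Theta_n)=E\{f(S_n)^2\}-q[E\{f(S_n)\}]^2,\qquad\operatorname{cov}(\Theta_n,\Gamma_n)=\lambda_n^{-1/2}E\{f(S_n)g(S_n/\lambda_n)\}.$$
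By inequality (12), $S_n\to^{\rm d}S$, and $S$ has no atoms. By the bounds (16), $f(S_n)$ is bounded in $L^m$, and so is $g(S_n/\lambda_n)$ when $\lambda<\infty$. As $m>2$, uniform integrability gives $\operatorname{var}(\Theta_n)\to E\{f(S)^2\}$. For $0<\lambda<\infty$ it also gives $\operatorname{cov}(\Theta_n,\Gamma_n)\to c(\lambda)$.

For $\lambda\in\{0,\infty\}$, note that $f_{n,1}g_{n,1}$ vanishes outside an event of probability at most $q\wedge q_1$. Hölder's inequality and the bounds (16) give
$$|\operatorname{cov}(\Theta_n,\Gamma_n)|\le\frac{K(qq_1)^{1/m}(q\wedge q_1)^{1-2/m}}{(qq_1)^{1/2}}=K(\lambda_n\wedge\lambda_n^{-1})^{1/2-1/m}\to0.$$
This proves result (15).

Since $p\le q$, proposition 1 and expression (4) give $p^\gamma\theta_p^+/\mu=1+o(1/\sqrt k)$. By definition (3) and proposition 2,
$$\begin{aligned}\log(\hat\theta_p/\theta_p^+)&=\log(q^\gamma\hat\theta_{k/n}/\mu)+(\hat\gamma-\gamma)\log d_n-\log(p^\gamma\theta_p^+/\mu)\\&=\frac1{\sqrt k}\{\Theta_n+o_P(1)\}+\frac{\log d_n}{\sqrt{k_1}}\{\Gamma_n+o_P(1)\}.\end{aligned}$$
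After multiplication by $v_n$, the two coefficients tend to $\min(1,1/r)$ and $\min(r,1)$ respectively. Since $v_n\to\infty$, we may replace the logarithm on the left by $\hat\theta_p/\theta_p^+-1$. This proves result (5) with $\theta_p^+$ in place of $\theta_p$, and the two are equal when $X>0$.

Every subsequence has a further subsequence on which $\lambda_n$ converges in $[0,\infty]$. This gives the assertion for $r\in\{0,\infty\}$.

Finally, formula (6) follows on expanding the square:
$$E\{f(S)^2\}=b^2E(S^{-2\gamma})-2(1-\gamma)+(1-\gamma)^2.$$
Formula (7) follows from
$$\sqrt\lambda\,c(\lambda)=\gamma\int_0^\lambda(1-\gamma+bs^{-\gamma})\{1+\log(s/\lambda)\}\,{\rm d}R(s,1)$$
on integrating by parts. The boundary term at 0 vanishes because $R(s,1)\le s$. □

### A.5. Proof of theorem 2

Section A.4 established result (5) for $\hat\theta_p/\theta_p^+$ without using the sign of $X$. It is thus enough to show that $\theta_p/\theta_p^+=1+o(1/\sqrt k)$. For this we follow Cai *et al.* (2015) in using Hölder's inequality.

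Let $u=1-F_1(0)>0$. Since $G_{p/u}(u/p)=1$, two applications of inequality (12) give
$$P(X<0\mid\eta<p)\le1-G_p(u/p)=G_{p/u}(u/p)-G_p(u/p)=O(p^{-\tau}).$$
Hence, by conditions (e) and (f),
$$p^\gamma|\theta_p-\theta_p^+|\le p^{\gamma-1}\big(E|X^-|^{1/\gamma}\big)^\gamma P(X<0,\ \eta<p)^{1-\gamma}=O(p^{-\tau(1-\gamma)})=o(1/\sqrt k).$$
As $p^\gamma\theta_p^+\to\mu>0$, the theorem follows. □
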